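# Coding for Computing Sums of Sources with Memory without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Körner–Marton coding lets separate encoders convey the sum of their sources over a finite field at the entropy rate $H_0$ of the sum. It requires the encoders to agree on where their blocks begin. This paper removes that assumption: each encoder has an arbitrary phase, the decoder knows the phases, and the symbol error probability must vanish. Slepian–Wolf coding is known to need no common clock. We show that Körner–Marton coding does, and give a single-letter description of the loss.

We find a region that is achievable over any finite field for all stationary sources with an ergodic sum. It is the exact rate region, among all codes, when the sources are independent, uniform and memoryless and the decoder has jointly ergodic side information about their sum. Without side information, it is exactly the set of rates achievable for every source whose sum is an irreducible Markov chain, of any order, with entropy rate $H_0$. For Körner–Marton sources whose sum is Markov with positive transition probabilities, the synchronous rates survive if and only if $H_0$ is an integer multiple of $\log p$, where $p$ is the characteristic. They are therefore lost for every doubly symmetric binary source with crossover probability in $(0,1/2)$, and binary linear encoders are strictly suboptimal for these sources. Over the ring of integers, in contrast, every ergodic sum can be computed at its entropy rate without a clock.

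## I. Introduction

We study the following problem.

**Problem 1 (Source Coding for Computing without a Common Clock).** Let $X_t=\{X_t^{(i)}\}_{i\in\mathbb Z}$, $1\le t\le s$, be $s\ge2$ sources. Let $S$ be side information at the decoder, possibly constant. These processes are finite-valued and jointly stationary. The decoder wants $Y^{(i)}=g(X_1^{(i)},\dots,X_s^{(i)})$.

An *encoder* of period $n_t$ and rate $R_t$ is a map $\phi_t:\mathscr X_t^{\,n_t+2w}\to[1,2^{n_tR_t}]$, for some finite $w$. Run with *phase* $\tau_t$, it is applied to each block $[\tau_t+jn_t+1,\tau_t+(j+1)n_t]$, extended by $w$ symbols on either side. Let $M_t^{(i)}$ consist of the position of $i$ in its block and the message of that block.

A *decoder* estimates $Y^{(i)}$ by a fixed function of $M=(M_1,\dots,M_s)$ and $S$ in a finite window around $i$. Let $P_e(\tau)$ be the time average of its error probability.

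What is the set $\mathcal R_a[g]$ of tuples $(R_1,\dots,R_s)$ such that, for every $\epsilon>0$, some code with rates at most $R_t+\epsilon$ has $P_e(\tau)\le\epsilon$ for all phases $\tau$?

If only $\tau=0$ is required, this is the usual problem of distributed computing, with a symbol error criterion. Following Huang and Skoglund [1], we write

$$g(x_1,\dots,x_s)=h\Big(\sum_t k_t(x_t)\Big),\qquad Z^{(i)}=\sum_t k_t\big(X_t^{(i)}\big),\tag{1}$$

where the $k_t$ take values in a ring $\mathfrak R$. Every $g$ has such presentations over finite fields and over $\mathbb Z$. Let $H_0$ be the conditional entropy rate of $Z$ given $S$. Our achievability results assume:

**(c)** The pair $(Z,S)$ is ergodic.

With a common clock and a finite field, all encoders can apply one linear map, and $(H_0,\dots,H_0)$ is achievable. This idea is due to Körner and Marton [2]. It is extended in [1] to Markovian sums and, with additional rate constraints, to finite rings. For other functions and sources see [3]–[6]. All these works use aligned blocks.

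For the identity function, Willems [7] proved that the Slepian–Wolf theorem for memoryless sources holds with totally asynchronous encoders; see also [8]. A different model, in which single blocks are decoded under an unknown delay, is treated in [9]. For multiple-access channels, total asynchronism removes the convex hull from the capacity region [10], [11]. We know of no earlier determination of the rates for computing a sum in Problem 1.

The answer is governed by the following region. Let $G$ be a finite Abelian group. Let $(W_t,U_t)$ be independent pairs with $W_t$ uniform on $G$, and put $W=\sum_tW_t$ and $U=(U_1,\dots,U_s)$. Define

$$F_G(\mathbf R)=\max\{I(W;U): I(W_t;U_t)\le R_t\ \ \forall t\},\qquad \mathcal R_G^*(H_0)=\{\mathbf R:F_G(\mathbf R)\ge H_0\}.\tag{2}$$

Our results are as follows.

1. Over $\mathbb F_q$, under (c), the region (2) is achievable (Theorem III.1). It is exact in the two senses stated in the abstract (Theorem V.1).
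2. Consider Körner–Marton sources over any finite ring, with no side information and a Markov sum whose transition probabilities are positive. Then $(H_0,\dots,H_0)$ is achievable only if $2^{H_0}$ is the index of an additive subgroup. Over a field this condition is also sufficient (Theorem V.5).
3. Over $\mathbb Z$, under (c), $(H_0,\dots,H_0)$ is always achievable (Theorem VI.1).

We do not determine the whole region for an individual correlated source without side information.

The converse rests on the observation that independent phases remove the time-sharing variable, as in [10], [11]. Here that variable is what carries the alignment of the linear codes. The field scheme combines random time-invariant convolutional codes (cf. [12]) with channel simulation [13], [14], in the spirit of oblivious relaying [15]. It filters first and quantizes afterwards, which reverses the order in [4]. The integer scheme uses narrowband measurements, analyzed by the martingale method of Peligrad and Wu [16].

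## II. Preliminaries

### A. Some Notation

Logarithms are binary, $h_b$ is the binary entropy function, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. We write $A^{[a,b]}$ for a segment of a process and $A^{<i}$ for its past. Conditioning on a process means conditioning on its whole trajectory.

For a finite-valued stationary process $A$ and a shift-invariant $\sigma$-field $\mathcal B$, put

$$\bar H(A|\mathcal B)=\lim_n\tfrac1nH(A^{[1,n]}|\mathcal B)=H(A^{(0)}|A^{<0},\mathcal B).$$

We use the standard identities [17]

$$\bar H(A,B|\mathcal B)=\bar H(B|\mathcal B)+\bar H(A|B,\mathcal B),\qquad \bar H(A|B)=\lim_n\tfrac1nH(A^{[1,n]}|B^{[1,n]}),$$

which do not require ergodicity. Thus $H_0=\bar H(Z|S)$.

### B. Random Phases

By *random phases* we mean independent uniform phases, independent of $(X,S)$. They make $(X,S,M)$ stationary, and $r_t:=\bar H(M_t)$ is at most the rate of encoder $t$. All entropies of messages refer to random phases.

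**Lemma II.1.** Suppose terminal $t$ runs finitely many encoders of total rate $R_t$, each with its own random phase. If some decoder has error probability at most $\epsilon>0$, then some code with rates at most $R_t$ has $P_e(\tau)\le2\epsilon$ for all $\tau$.

*Proof.* Give each component encoder, of period $n$, a new period $N$. The new periods are distinct large primes. In a new block, the component encodes $\lfloor N/n\rfloor$ consecutive old blocks and ignores the remainder. The components of a terminal form one encoder, whose period is the product of their primes.

Fix $\tau$ and choose $i$ uniformly from a common period. By the Chinese remainder theorem, the positions of $i$ in the new blocks are independent and uniform. As the primes grow, the old decoding window lies in the encoded part of every component with probability tending to one. The positions of $i$ in the old blocks tend to independent uniform variables. By stationarity, the error probability of the old decoder tends to its value under random phases. ∎

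### C. Test Channels

A pair $(W_t,U_t)$ in (2) is described by the law of the posterior $\mu_t=P_{W_t|U_t}(\cdot|U_t)$. This is a random distribution on $G$ with uniform mean. With $q=|G|$,

$$I(W_t;U_t)=\log q-\mathbb EH(\mu_t),\qquad I(W;U)=\log q-\mathbb EH(\mu_1*\cdots*\mu_s).\tag{3}$$

In particular $I(W;U)\le I(W_t;U_t)$.

The admissible laws of $\mu_t$ form a weakly compact set. Hence the maximum in (2) is attained, and $F_G$ is nondecreasing and upper semicontinuous. The support lemma [18], applied to one $t$ at a time, shows that $q+1$ values of $U_t$ suffice.

**Lemma II.2.** Let $\mu,\nu$ be independent random distributions on $G$ with $\mathbb EH(\mu*\nu)=\mathbb EH(\mu)=\mathbb EH(\nu)$. Then the common value is $\log|K|$ for a subgroup $K$.

*Proof.* Convolution does not decrease entropy, so $H(\mu*\nu)=H(\mu)=H(\nu)$ almost surely. By independence this value is constant.

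Fix a realization. Let $K_\mu$ and $K_\nu$ be the subgroups generated by differences within the respective supports. Strict concavity of entropy makes $\mu$ invariant under $K_\nu$, and $\nu$ invariant under $K_\mu$. Thus $K_\mu=K_\nu$, and $\mu$ is uniform on a coset of this subgroup. ∎

### D. Körner–Marton Sources

**Definition II.3.** Let $(Z,S)$ be stationary, with $Z$ taking values in $G$. The associated *Körner–Marton sources* are obtained by taking $X_1,\dots,X_{s-1}$ independent, i.i.d. uniform and independent of $(Z,S)$, and setting $X_s=Z-\sum_{t<s}X_t$. For these sources $g$ is the sum, and we write $\mathcal R_a$ for $\mathcal R_a[g]$. Their *bias* is

$$\rho=\sup_{\chi\ne1}|\mathbb E\chi(Z)|,$$

where $\chi$ ranges over the characters of $G^{\mathbb Z}$ that depend on finitely many coordinates.

The joint law is symmetric in the $s$ sources. The bias is zero exactly when $Z$ is i.i.d. uniform, that is, when the sources are independent. The source of [2] has $s=2$, $G=\mathbb F_2$, constant $S$ and i.i.d. $Z$.

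Any $s-1$ of the sources are independent of $(Z,S)$, so every rate must be at least $H_0$. Over a field, under (c), the synchronous region is therefore $[H_0,\infty)^s$.

## III. Achievability Theorem over Finite Fields

**Theorem III.1.** If $\mathfrak R=\mathbb F_q$ in (1) and (c) holds, then $\mathcal R^*_{\mathbb F_q}(H_0)\subseteq\mathcal R_a[g]$.

We prove a quantitative form without ergodicity, which is needed again in Section VI.

**Proposition III.2.** Let $\mathfrak R=\mathbb F_q$. Fix test channels with finite outputs, a number $0<H'<I(W;U)$, and $\gamma>0$. There is a constant $\kappa$, depending only on these data, with the following property. For any stationary $(X,S)$, some code with rates at most $I(W_t;U_t)+\gamma$ has error probability at most $\gamma+\kappa\limsup_\ell e_\ell$ under random phases, where

$$e_\ell=\Pr\big\{P(Z^{[1,\ell]}|S^{[1,\ell]})<2^{-\ell H'}\big\}.$$

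*Proof.* We use the channel simulation theorem [13], [14] in the following form. At any rate above $I(W_t;U_t)$ there is a random encoder–decoder pair of length $\ell$, called a *simulator*, with this property: on an independent uniform input word, the joint law of input and output is within total variation $o(1)$ of $P_{W_tU_t}^{\otimes\ell}$.

Choose $I'<I(W;U)$ and an integer $b\ge2$ with $(1-1/b)I'>H'$. Choose distinct primes $p_t$ with $2\log q/p_t\le\gamma/2$. Put $\ell=bm$ and let $m\to\infty$.

*1) Encoding.* Encoder $t$ has period $p_t\ell$, and each of its blocks is divided into $p_t$ sub-blocks. Draw the following independently:

- uniform taps $A_0,\dots,A_{\ell-1}\in\mathbb F_q$, common to all encoders;
- for each $t$, a uniform dither $B_t\in\mathbb F_q^{p_t\ell}$;
- for each $t$ and each of its $p_t$ sub-blocks, a simulator of rate $I(W_t;U_t)+\gamma/2$.

Dithers and simulators are reused in every block. Encoder $t$ forms

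$$W_t^{(i)}=\sum_{r=0}^{\ell-1}A_r\,k_t\big(X_t^{(i-r)}\big)+B_t^{(i)}$$

and uses the simulators to convey a sequence $U_t$. It also sends the first $2\ell$ values $k_t(X_t^{(i)})$ of every block uncoded. The rates are as required.

*2) Decoding.* Number the sub-blocks of encoder 1 consecutively. An interval of length $2\ell$ contains one of them. So encoder $t$ sends uncoded all those whose number lies in some residue class modulo $p_t$. By the Chinese remainder theorem, the decoder knows $Z$ on one sub-block in every $\prod_tp_t$. From each such sub-block it advances to the next in at most $\kappa=b\prod_tp_t$ steps of $m$ symbols.

To describe a step, shift time so that $Z^{[1-\ell,0]}$ is known. Extend each candidate $z\in\mathbb F_q^{[1,\ell]}$ by this known past, and put

$$V^{(i)}(z)=\sum_rA_rz^{(i-r)}+\sum_tB_t^{(i)}.$$

Accept $z$ if $P(z|S^{[1,\ell]})\ge2^{-\ell H'}$ and

$$\prod_{i=m+1}^{\ell}q\,P_{W|U}\big(V^{(i)}(z)\,\big|\,U^{(i)}\big)\ge2^{(\ell-m)I'}.\tag{4}$$

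Output the first $m$ symbols of any accepted candidate, or arbitrary symbols if there is none.

*3) Error probability.* Fix the phases. It suffices to bound the error of one step supplied with the true past.

The interval $[1,\ell]$ meets at most two consecutive sub-blocks of each encoder, and these have independent dithers and simulators. Hence, on this interval, the pairs $(W_t,U_t)$ are independent of each other and of $(X,S,A)$. With $W=\sum_tW_t$ and $d=z-Z$,

$$V^{(i)}(z)=W^{(i)}+\sum_rA_rd^{(i-r)}.$$

The error event is thus determined by $(X,S,A,W,U)$. At a cost $o(1)$, we may assume that the pairs $(W_t,U_t)$ are exactly memoryless with the test channel laws. The law of large numbers then shows that the true word is accepted with probability at least $1-e_\ell-o(1)$.

Now condition on $(X,S,W,U)$, and let the first nonzero entry of $d$ be at $j\le m$. Then $V^{(j+r)}(z)$ is $A_rd^{(j)}$ plus a function of $A_0,\dots,A_{r-1}$. Since $d^{(j)}$ is invertible, $V^{[m+1,\ell]}(z)$ is uniform. The left side of (4) has mean one, so (4) holds with probability at most $2^{-(\ell-m)I'}$.

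At most $2^{\ell H'}$ candidates pass the first test. A step therefore fails with probability at most $e_\ell+o(1)$, uniformly in the phases. Take a union bound over $\kappa$ steps, average over the phases, and fix a realization of the code. ∎

*Proof of Theorem III.1.* Take test channels attaining $F_{\mathbb F_q}(\mathbf R)\ge H_0$. If $H_0=\log q$, then every $R_t\ge\log q$, and uncoded transmission suffices.

Otherwise, let each test channel additionally reveal $W_t$ with a small probability $\beta$. This adds at most $\beta\log q$ to each rate and gives

$$I(W;U)\ge(1-\beta^s)H_0+\beta^s\log q>H_0.$$

Choose $H_0<H'<I(W;U)$. The Shannon–McMillan–Breiman theorem for $(Z,S)$ and for $S$ gives $e_\ell\to0$. Apply Proposition III.2 and Lemma II.1. ∎

## IV. Converse Theorem over Finite Rings

Only the additive group of the ring matters in this section.

**Theorem IV.1.** For each $q$ there is a function $\delta\ge0$, with $\delta(0)=0$ and $\delta(\rho)\to0$ as $\rho\to0$, such that Körner–Marton sources of bias $\rho$ over any Abelian group $G$ of order $q$ satisfy

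$$\mathcal R_a\subseteq\mathcal R_G^*\big(H_0-\delta(\rho)\big).$$

Fix arbitrary encoders with random phases, and define

$$\mu_t(x)=\Pr\{X_t^{(0)}=x\mid X_t^{<0},M_t\},\qquad\Lambda=(\mu_1*\cdots*\mu_s)\big(Z^{(0)}\big).$$

The posterior $\mu_t$ has uniform mean and is a function of $(X_t,\tau_t)$ alone. Since $\bar H(M_t|X_t)=0$,

$$r_t=\log q-\bar H(X_t|M_t)=\log q+\mathbb E\log\mu_t\big(X_t^{(0)}\big)=\log q-\mathbb EH(\mu_t).\tag{5}$$

**Lemma IV.2.** $\displaystyle H_0-\bar H(Z|M,S)\le\sum_tr_t-\bar H(M|Z,S)\le\mathbb E\log(q\Lambda).$

*Proof.* The first expression equals $\bar H(M|S)-\bar H(M|Z,S)$, which gives the first inequality. Next,

$$\bar H(M|Z,S)=(s-1)\log q-H\big(X^{(0)}\,\big|\,X^{<0},M,Z,S\big).$$

Given the conditioning on the right, $\prod_t\mu_t(x_t)/\Lambda$ is a probability distribution on $\{x:\sum_tx_t=Z^{(0)}\}$. Here $\Lambda\ge\prod_t\mu_t(X_t^{(0)})>0$ almost surely. Entropy is at most cross-entropy, so by (5) the conditional entropy is at most

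$$\mathbb E\log\Lambda+s\log q-\sum_tr_t.$$

Substitution gives the second inequality. ∎

**Lemma IV.3.** There is a function $\delta$ as in Theorem IV.1 such that $\mathbb E\log(q\Lambda)\le F_G(r_1,\dots,r_s)+\delta(\rho)$.

*Proof.* Let $\mathbb E'$ denote expectation when the pairs $(X_t,\tau_t)$ are made independent, with the same marginals and with $Z=\sum_tX_t$. Under this law, the conditional distribution of $Z^{(0)}$ given the posteriors is $\mu_1*\cdots*\mu_s$. By (3) and (5),

$$\mathbb E'\log(q\Lambda)\le F_G(\mathbf r),\qquad\mathbb E'\frac1{q\Lambda}\le1.\tag{6}$$

Let $f_t$ be complex functions of finitely many coordinates, with $|f_t|\le1$. The expectation $\mathbb E\prod_t\chi_t(X_t)$ vanishes unless all the characters $\chi_t$ coincide. Hence

$$\mathbb E\prod_tf_t(X_t)=\sum_\chi\mathbb E\chi(Z)\prod_t\hat f_t(\chi).$$

The trivial character contributes $\mathbb E'\prod_tf_t$. The others contribute at most $\rho\sum_\chi|\hat f_1(\chi)\hat f_2(\chi)|\le\rho$ in modulus. By approximation, and by averaging over the independent phases,

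$$\Big|\mathbb E\prod_tf_t-\mathbb E'\prod_tf_t\Big|\le\rho$$

for all measurable functions $f_t(X_t,\tau_t)$ bounded by one.

Fourier inversion on $G$ gives

$$\Lambda=\frac1q\sum_{\chi\in\hat G}\prod_t\Big(\sum_x\mu_t(x)\chi\big(x-X_t^{(0)}\big)\Big).$$

Every power of $\Lambda$ is therefore an average of such products, and $|\mathbb E\Lambda^j-\mathbb E'\Lambda^j|\le\rho$ for all $j$.

For $\eta>0$ choose a polynomial $P_\eta$ with $0\le P_\eta(\lambda)-\log(q\lambda+\eta)\le\eta$ on $[0,1]$. Let $c_\eta$ be the sum of the absolute values of its coefficients. By (6) and Jensen's inequality,

$$\mathbb E\log(q\Lambda)\le\mathbb E'\log(q\Lambda+\eta)+\eta+c_\eta\rho\le F_G(\mathbf r)+\log(1+\eta)+\eta+c_\eta\rho.$$

Take $\delta(\rho)=\inf_\eta\{\log(1+\eta)+\eta+c_\eta\rho\}$. ∎

*Proof of Theorem IV.1.* For a code with error probability at most $\epsilon\le1/2$, Fano's inequality gives

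$$\bar H(Z|M,S)\le\epsilon':=h_b(\epsilon)+\epsilon\log q.\tag{7}$$

The two lemmas yield $H_0-\epsilon'\le F_G(R_1+\epsilon,\dots,R_s+\epsilon)+\delta(\rho)$. Let $\epsilon\to0$ and use upper semicontinuity. ∎

**Remark 1.** The rates enter only through $\bar H(M_t)$. All converses in this paper therefore also cover sliding-block encoders ($n_t=1$) whose rate is measured by the entropy rate of the output, as in [19].

## V. Rate Regions for Computing Sums

**Theorem V.1.** Let $g$ be the sum of $s\ge2$ variables over $\mathbb F_q$.

1. Suppose the sources are independent and i.i.d. uniform, $S$ is conditionally independent of them given $Z$, and (c) holds. Then $\mathcal R_a[g]=\mathcal R^*_{\mathbb F_q}(H_0)$.
2. Suppose there is no side information, and let $0<H_0<\log q$. Then
$$\bigcap\mathcal R_a[g]=\mathcal R^*_{\mathbb F_q}(H_0).$$
The intersection is over all stationary sources whose sum is an irreducible Markov chain, of any finite order, with entropy rate $H_0$.

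In part 2 the code may depend on the source. The proof needs Markov sums with prescribed entropy rate and small bias.

**Lemma V.2.** For $0<H_0<\log q$, there are stationary finite-order Markov chains on $\mathbb F_q$ with positive transition probabilities, entropy rate $H_0$, and arbitrarily small bias.

*Proof.* See Appendix A. ∎

*Proof of Theorem V.1.* Theorem III.1 gives achievability in both parts. The sources in part 1 are Körner–Marton sources with $\rho=0$, so Theorem IV.1 gives the converse. For part 2, apply Theorem IV.1 to the chains of Lemma V.2 and let $\rho\to0$. ∎

For binary sums the region is explicit. Let $C(x)=1-h_b((1-x)/2)$ for $x\in[0,1]$.

**Corollary V.3.** A tuple in $[0,1]^s$ belongs to $\mathcal R^*_{\mathbb F_2}(H_0)$ if and only if

$$\prod_{t=1}^sC^{-1}(R_t)\ge C^{-1}(H_0).\tag{8}$$

For binary Körner–Marton sources of any bias, $\mathbb F_2$-linear encoders require

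$$\prod_{t=1}^sR_t\ge H_0.\tag{9}$$

Under (c), if $0<H_0<1$, some achievable tuples violate (9).

*Proof.* Put $x_t=|\mu_t(0)-\mu_t(1)|$. The quantities in (3) are $\mathbb EC(x_t)$ and $\mathbb EC(\prod_tx_t)$. Mrs. Gerber's lemma [20] states that $r\mapsto C(aC^{-1}(r))$ is concave for each $a\in[0,1]$. Jensen's inequality, applied to one $t$ at a time, shows that constant $x_t$ are optimal. Binary symmetric test channels attain them, which proves (8).

For a linear encoder with given phase, $\mu_t$ is obtained by conditioning on linear forms in i.i.d. uniform bits. The bit $X_t^{(0)}$ either lies in their span or is independent of them. So $\mu_t$ is a point mass or is uniform, and $\tau_t$ alone decides which. By (5), the first case has probability $r_t$. Now $\Lambda=1$ if all the posteriors are point masses, and $\Lambda=1/2$ otherwise. Thus $\mathbb E\log(2\Lambda)=\prod_tr_t$, and Lemma IV.2 with (7) gives (9).

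Finally, $C(x)=\sum_{j\ge1}c_jx^{2j}$ with $c_j>0$ and $\sum_jc_j=1$. Strict convexity of the $s$th power gives $C(x^s)>C(x)^s$ for $0<x<1$. Hence the symmetric boundary point of (8) violates (9). ∎

With many sources, the rate is rounded up to a whole number of $p$-ary digits.

**Corollary V.4.** Let $\mathbb F_q$ have characteristic $p$, and let $0\le H_0\le\log q$. Let $R^{[s]}$ be the least common rate in $\mathcal R^*_{\mathbb F_q}(H_0)$ for $s$ sources. Then

$$\lim_{s\to\infty}R^{[s]}=\lceil H_0/\log p\rceil\log p.$$

*Proof.* The test channels $U_t=W_t+K$, for an additive subgroup $K$, give the upper bound.

For the lower bound take optimal test channels. For nonempty $T\subseteq\{1,\dots,s\}$, let $f(T)$ be the expected entropy of the convolution of the $\mu_t$, $t\in T$. This function is monotone and lies between $\log q-R^{[s]}$ and $\log q-H_0$.

Arrange $2^{\lfloor\log s\rfloor}$ sources as the leaves of a binary tree, and compare the averages of $f$ on successive levels. Some node has children $T_1,T_2$ with

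$$f(T_1\cup T_2)-f(T_j)\le2\log q/\lfloor\log s\rfloor,\qquad j=1,2.$$

Pass to weak limits of the two convolutions, along a subsequence realizing $\liminf R^{[s]}$. Lemma II.2 gives a subgroup $K$ with $H_0\le\log(q/|K|)\le\liminf R^{[s]}$. ∎

We now turn to individual sources, whose bias may be large.

**Theorem V.5.** Consider $s\ge2$ Körner–Marton sources over an Abelian group $G$ of order $q$, without side information. Let $Z$ be a stationary finite-order Markov chain with positive transition probabilities.

1. If $(H_0,\dots,H_0)\in\mathcal R_a$, then $H_0=\log|G/K|$ for some subgroup $K$.
2. If $G=\mathbb F_q$ has characteristic $p$, then $(H_0,\dots,H_0)\in\mathcal R_a$ if and only if $H_0/\log p$ is an integer.
3. Let $s=2$, and let $m\ge3$ be an odd integer such that all transition probabilities are at least $1/(mq)$. Every $(R,R)\in\mathcal R_a$ satisfies
$$m(R-H_0)\ge H_0-F_G(R,R).\tag{10}$$

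*Proof.* We begin with part 3. The idea is to chain $m$ copies of the source so that the two ends are independent.

Let $P$ be the transition kernel of $Z$. Run $m$ chains $Z_1,\dots,Z_m$ as follows. At each time, one uniformly chosen chain emits a uniform symbol. The others independently use the kernel $(P-1/(mq))/(1-1/m)$. Take a stationary version of this finite-state system. Each $Z_j$ has kernel $P$, and hence has the law of $Z$. The alternating sum $Z_*=Z_m-Z_{m-1}+\cdots+Z_1$ is i.i.d. uniform.

Let $V_0$ be i.i.d. uniform and independent of these chains, and set $V_j=Z_j-V_{j-1}$. Each pair $(V_{j-1},V_j)$ has the law of the given sources, and $V_0+V_m=Z_*$.

Take a code with rates at most $R+\epsilon$ and error probability at most $\epsilon$. Since $M_1$ is independent of $Z$, (7) gives

$$0\le\bar H(M_2|M_1,Z)=\bar H(M_1,M_2,Z)-r_1-H_0\le r_2+\epsilon'-H_0.\tag{11}$$

The same holds with the indices exchanged. Let $N_j$ be the message process obtained from $V_j$ by encoder 1 for even $j$, and by encoder 2 for odd $j$. By the chain rule,

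$$\bar H(N_m|N_0,Z_1,\dots,Z_m)\le m(R+\epsilon+\epsilon'-H_0).$$

Given $Z_*$, the pair $(N_0,N_m)$ is independent of $(Z_1,\dots,Z_m)$. So the left side equals $\bar H(N_0,N_m|Z_*)-r_1$. The sources $(V_0,V_m)$ have bias zero. By Lemmas IV.2 and IV.3, and then (11), the left side is at least

$$r_2-F_G(r_1,r_2)\ge H_0-\epsilon'-F_G(R+\epsilon,R+\epsilon).$$

Letting $\epsilon\to0$ proves (10).

For part 1 we claim that $F_G(H_0,H_0)\ge H_0$. For $s=2$ this follows from (10). For $s\ge3$, give the decoder $S'=(X_t,M_t)_{t\ge3}$. Then $X_1,X_2$ are Körner–Marton sources of bias zero with side information $S'$, and $\bar H(X_1+X_2|S')=H_0$. Lemmas IV.2 and IV.3 with (7) prove the claim.

Optimal test channels now satisfy $H_0\le I(W;U)\le I(W_t;U_t)\le H_0$. Lemma II.2 gives $\log q-H_0=\log|K|$.

Part 2 follows from part 1 and from Theorem III.1 with $U_t=W_t+K$. ∎

## VI. Advantages: The Integers versus Finite Rings

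It is shown in [1] that a presentation over a non-field ring can give better rates than presentations over finite fields. Without a clock, Theorem V.5 shows that sums over every finite ring can suffer a loss. The ring $\mathbb Z$ behaves differently.

**Theorem VI.1.** If $\mathfrak R=\mathbb Z$ in (1) and (c) holds, then $[H_0,\infty)^s\subseteq\mathcal R_a[g]$.

No larger region can be guaranteed from $H_0$ alone, as one sees by making all sources but one constant.

The reason for the theorem is that a band-limited signal sampled on one grid can be interpolated to any other grid. Each encoder describes a narrow frequency band of its source very precisely, and the decoder aligns and adds the descriptions. We must show that almost every transmitted bit reduces the uncertainty about $Z$, until none remains.

**Definition VI.2.** A *probe* consists of:

- a variable $\theta$, uniform on $\mathbb R/\mathbb Z$ and independent of the sources, the side information, all phases and any earlier probes, on which the time shift acts by an irrational rotation;
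- a finite-valued stationary process $Q$ determined by $(Z,\theta)$;
- $s$ encoders of a common rate $R>0$, with random phases and messages $M$.

Its *defect*, and its *gain* over an invariant $\sigma$-field $\mathcal B$, are

$$D=\bar H(Q|M,\theta),\qquad\Gamma(\mathcal B)=\bar H(Z|\mathcal B)-\bar H(Z|\mathcal B,\theta,Q).$$

The variable $\theta$ is used only in the analysis. No encoder has access to it.

**Lemma VI.3.** Let $\mathcal B$ be generated by $S$ and the pairs $(\theta,Q)$ of at most countably many probes. Suppose $(Z,\mathcal B)$ is ergodic and $\bar H(Z|\mathcal B)>0$. For every $0<\epsilon<1$ there is a further probe such that $(Z,\mathcal B,\theta)$ is ergodic and

$$\Gamma(\mathcal B)>(1-\epsilon)R+D/\epsilon.\tag{12}$$

*Proof.* See Appendix B. ∎

*Proof of Theorem VI.1.*

*1) Exhausting the entropy.* Fix $\epsilon$ and let $\mathcal B_0=\sigma(S)$. At stage $j$, consider all probes satisfying the conclusion of Lemma VI.3 for $\mathcal B_{j-1}$. Their rates are at most $H_0/(1-\epsilon)$. Choose one whose rate $R_j$ is at least half the supremum, and put $\mathcal B_j=\mathcal B_{j-1}\vee\sigma(\theta_j,Q_j)$. Stop if the conditional entropy rate of $Z$ is zero. The gains telescope, so (12) gives

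$$\sum_jR_j\le\frac{H_0}{1-\epsilon},\qquad\sum_jD_j\le\epsilon H_0.$$

If the procedure never stops, then $\bar H(Z|\mathcal B_j)\to0$. To see this, let $\mathcal B_\infty=\bigvee_j\mathcal B_j$. The system $(Z,\mathcal B_\infty)$ is an increasing limit of ergodic systems, so it is ergodic. By martingale convergence, $\bar H(Z|\mathcal B_j)\to\bar H(Z|\mathcal B_\infty)$.

If this limit were positive, Lemma VI.3 would give a probe for $\mathcal B_\infty$. Again by martingale convergence, its gain over $\mathcal B_j$ tends to its gain over $\mathcal B_\infty$. This fixed probe of positive rate would be eligible at all late stages, contradicting $R_j\to0$.

Choose $j$ with $\bar H(Z|\mathcal B_j)\le\epsilon$. Run the encoders of the first $j$ probes, and let $M$ collect their messages. The variables $\theta_1,\dots,\theta_j$ are independent of $(Z,S,M)$. Therefore

$$\bar H(Z|S,M)=\bar H(Z|S,M,\theta_1,\dots,\theta_j)\le\sum_{l\le j}D_l+\bar H(Z|\mathcal B_j)\le\epsilon(H_0+1).\tag{13}$$

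*2) Removing the remaining uncertainty.* Fix a prime $p$ large enough that $Z\bmod p$ determines $Z$, and let $0<\gamma<1$. Over $\mathbb F_p$, use test channels that reveal $W_t$ with probability $\beta=\gamma/\log p$ and erase it otherwise. Then $I(W_t;U_t)=\gamma$ and $I(W;U)=\beta^s\log p$.

Apply Proposition III.2 with $H'=\frac12\beta^s\log p$ and side information $(S,M)$. By Markov's inequality and (13),

$$\limsup_\ell e_\ell\le\epsilon(H_0+1)/H'.$$

Each terminal has total rate at most $H_0/(1-\epsilon)+2\gamma$. The error probability is at most $\gamma+\kappa\epsilon(H_0+1)/H'$, and neither $\kappa$ nor $H'$ depends on $\epsilon$. Take $\gamma$ small, then $\epsilon$ small, and apply Lemma II.1. ∎

**Example VI.4.** Take the doubly symmetric binary source with crossover probability $0.11$, so that $H_0\approx0.50$. The modulo-two sum is also a function of the integer difference $X_1-X_2$, whose entropy is $H_0+0.11$. The results for a common rate are as follows, with figures rounded.

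| Setting | Rate per encoder |
|---|---|
| Common clock, optimal | $0.50$ |
| No clock, any code, by (10) with $m=5$ | more than $0.53$ |
| No clock, presentation over $\mathbb Z$ (Theorem VI.1) | $0.61$ suffices |
| No clock, presentation over $\mathbb F_2$, by (8) | $0.68$ suffices |
| No clock, $\mathbb F_2$-linear encoders, by (9) | more than $0.70$ |
| Slepian–Wolf coding | $0.75$ |

By Theorem V.1, there are Markov sums with the same entropy rate for which the optimal common rate is arbitrarily close to the value given by (8).

## VII. Conclusions

The gain of Körner–Marton coding depends on shared timing as well as on shared algebra. Without a common clock, the rates guaranteed by the entropy rate of a finite-field sum form the single-letter region (2). The same region is exact for independent uniform memoryless sources with ergodic side information about their sum. Integer presentations retain the synchronous rate $H_0$ for every ergodic sum.

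Two questions remain open. One is the exact region for an individual source of positive bias, such as that of Example VI.4. The other is the exact region over finite rings whose additive group is not that of a field, where we have proved only the converse.

## Appendix A: Proof of Lemma V.2

Let the $N^{(i)}$ be i.i.d. Each is drawn uniformly from $\mathbb F_q$ with probability $\beta$, in which case we call $i$ *free*, and is zero otherwise. Choose $\beta\in(0,1)$ so that $H(N^{(i)})=H_0$. For $d\ge1$, let $Z$ be the stationary chain with

$$Z^{(i)}=N^{(i)}+\sum_{a=1}^dZ^{(i-3d+a)}Z^{(i-3d+1-a)}.\tag{14}$$

It has positive transition probabilities and entropy rate $H_0$. The products in (14) involve only times at most $i-2d$, and the two times in each product add up to $2i-6d+1$.

By stationarity, it suffices to treat a character $\chi(\sum_{j\le0}c_jZ^{(j)})$, where $\chi$ is a nontrivial additive character of $\mathbb F_q$ and $c_0\ne0$. Put $B=[-4d+1,-2d]$. Condition on $Z^{(j)}$ for $j\le-4d$, and on $N^{(j)}$ for $j>-2d$.

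For $u\in B$, the symbol $Z^{(u)}$ is now $N^{(u)}$ plus a constant. By (14), $\sum_jc_jZ^{(j)}$ is a quadratic polynomial in these symbols, with no square terms. The coefficient of $Z^{(u)}Z^{(v)}$ is $c_0$ if $u+v=-6d+1$, and is zero if $u+v>-6d+1$.

The pairs with $u+v=-6d+1$ partition $B$ into $d$ pairs. Condition on which positions are free, and let $r$ be the number of pairs with both positions free. Condition also on all symbols of $B$ outside these $r$ pairs.

What remains is a quadratic polynomial $P$ in $2r$ independent uniform variables. With the variables in time order, the matrix $\mathbf A$ of its polar form has $c_0$ on the antidiagonal and zeros below it. So $\mathbf A$ is nonsingular, and

$$|\mathbb E_x\chi(P(x))|^2=\mathbb E_y\Big[\chi(P(y)-P(0))\,\mathbb E_x\chi(x^{\mathsf T}\mathbf Ay)\Big]=q^{-2r}.$$

Since $r$ is binomial with parameters $d$ and $\beta^2$,

$$\rho\le\mathbb Eq^{-r}=\big(1-\beta^2(1-1/q)\big)^d.$$

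This tends to zero as $d\to\infty$. ∎

## Appendix B: Proof of Lemma VI.3

Write $X_t$ for the bounded integer process $k_t(X_t)$. Let $\mathcal E$ be the countable set of real $\alpha$ such that $e(\alpha)$ is an eigenvalue of the system $(Z,\mathcal B)$.

*1) Construction.* Choose $\eta>0$ with $(1-\epsilon)(1+\eta)^2<1$. Choose $b\in(1,1+\eta)$ such that no nonzero rational multiple of $1/b$ lies in $\mathcal E$. For every $n$, rotation by $-1/(nb)$ is then irrational and shares no nontrivial eigenvalue with $(Z,\mathcal B)$. Hence their product is ergodic.

Since $b>1$, there is a real Schwartz function $f$ whose Fourier transform has compact support in $(-1/2,1/2)$ and whose translates by $b\mathbb Z$ are orthonormal. Indeed, take $\hat f$ smooth, real and even, with $\sum_j|\hat f(\xi+j/b)|^2=b$. Let $\lambda$ be a Schwartz function with $\hat\lambda$ supported in $(-1/2,1/2)$ and equal to one on the support of $\hat f$.

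For an integer $n$, a frequency $\omega\in[0,1)$ and a bounded sequence $x$, define

$$\Phi_fx(u)=n^{-1/2}\sum_ix^{(i)}e(\omega(i-nu))f(u-i/n),\qquad u\in\mathbb R.$$

For any grid $u_m=u_0+m$, the sampling theorem gives

$$\Phi_fx(u)=\sum_m\Phi_fx(u_m)\,e(\omega n(u_m-u))\,\lambda(u-u_m).\tag{15}$$

For any rapidly decreasing $f'$, Parseval's identity gives

$$\int_0^1|\Phi_{f'}x(u)|^2d\omega\le5\|x\|_\infty^2\sup_y(1+y^2)|f'(y)|^2.\tag{16}$$

Let $\Delta$ be small, and put $L=\log(1/\Delta)$ and $J=\Delta^{-\eta}$. Asymptotic notation below refers to $\Delta\to0$. It is uniform in $n$, $\theta$ and the phases.

Encoder $t$ has period $n$. For each $u_m=\tau_t/n+m$, it computes $\Phi_fX_t(u_m)$ to within $\Delta$ from a finite window. This uses only times relative to its own block boundary. It rounds the result to the square lattice of spacing $\Delta$ in $\mathbb C$. It sends this point if its modulus is at most $2J$, and sends zero otherwise. We may thus take

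$$nR=2(1+\eta)L+O(1).\tag{17}$$

The error in a sample is at most $2\Delta$ when $|\Phi_fX_t(u_m)|\le J$. It is always at most $2\Delta+|\Phi_fX_t(u_m)|$.

Let $f_J$ be $f$ multiplied by a continuous cutoff with values in $[0,1]$, supported in $(-J,J)$ and equal to one on $[-J/2,J/2]$. Put $y_a=b(a+\theta)$ for $a\in\mathbb Z$. At time $\lfloor ny_a\rfloor$, let $Q$ be the Gaussian integer nearest to $\Phi_{f_J}Z(y_a)/\Delta$. At all other times let $Q$ be zero. This defines a probe for each $(\Delta,n,\omega)$. We estimate its defect and gain on average over $\omega$.

*2) Defect.* Insert the transmitted samples into (15) at $u=y_a$, and sum over $t$. This gives an estimate of $\Phi_{f_J}Z(y_a)$ from $(M,\theta)$. Let $E_a$ be its error, with $\omega$ uniform. By (16), $\mathbb E|E_a|=O(1)$. By (16) and rapid decay, we also have the following.

- With probability $1-O(1/J)$, all $O(J)$ samples within distance $J$ of $y_a$ have modulus at most $J$. Their errors then contribute $O(\Delta)$.
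- The errors of the remaining samples contribute $o(\Delta)$ in mean.
- The truncation error $\Phi_{f-f_J}Z(y_a)$ is $o(\Delta)$ in mean.

Hence $\Pr\{|E_a|>c\Delta\}=o(1)$ for a constant $c$, and

$$\mathbb E\log(1+|E_a|/\Delta)\le\log(1+c)+o(1)L+\mathbb E\log(1+|E_a|)=o(L).$$

Bound the conditional entropy of a sample of $Q$ by its cross-entropy against the distribution proportional to $(1+|z|)^{-3}$ on the Gaussian integers, centered at the rounded estimate. On average over $\omega$, this is $o(L)$. Time zero carries a sample with probability $1/(nb)$, and $\theta$ determines whether it does. Since $D\le H(Q^{(0)}|M,\theta)$,

$$n\int_0^1D\,d\omega=o(L).\tag{18}$$

*3) Gain.* The variable $\theta$ is independent of $(Z,\mathcal B)$, and $(Z,\theta)$ determines $Q$. The chain rule therefore gives $\Gamma(\mathcal B)=\bar H(Q|\mathcal B,\theta)$.

Put $\mathcal G_i=\mathcal B\vee\sigma(Z^{(j)}:j\le i)$ and $K=\lceil J^2\rceil$. Let $V$ be the vector of samples of $Q$ with $y_a\in[J,K-J]$. It has $N\ge(K-2J)/b-1$ entries and is determined by $\theta$ and $Z^{[1,Kn]}$. Apply the chain rule to the translates of $V$ by multiples of $Kn$. All earlier translates are measurable with respect to $(\mathcal G_0,\theta)$, so stationarity gives

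$$Kn\,\Gamma(\mathcal B)\ge H(V|\mathcal G_0,\theta).$$

Fix $\theta$. The functions $f_a(y)=f_J(y_a-y)$ are supported in $(0,K)$. For small $\Delta$, their Gram matrix is at least half the identity. This follows from the orthonormality of the translates of $f$ and the Cauchy–Schwarz bound

$$\Big\|\sum_ac_a(f-f_J)(\cdot-ba)\Big\|_2^2\le\|c\|_2^2\,\|f-f_J\|_1\sup_y\sum_a|f-f_J|(y-ba)=o(1)\|c\|_2^2.$$

A value of $V$ confines each sum $n^{-1/2}\sum_iZ^{(i)}e(\omega i)f_a(i/n)$ to a disc of radius $\Delta$. Entropy is at least minus the logarithm of the largest probability. Lemma C.1 below and Fatou's lemma now give

$$\liminf_{n\to\infty}n\int_0^1\Gamma(\mathcal B)\,d\omega\ge\frac{(K-2J)/b-1}{K}\int_0^1\log^+\frac{v(\omega)}{2\Delta^2}\,d\omega\ge\Big(\frac2b-o(1)\Big)L.\tag{19}$$

The last step uses that $v$ is positive almost everywhere and does not depend on $\Delta$.

We have $2/b>2(1-\epsilon)(1+\eta)$. Choose $\Delta$ small and then $n$ large. By (17)–(19), inequality (12) holds on average over $\omega$, and hence for some $\omega$. ∎

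## Appendix C: A Supporting Lemma

We keep the notation $\mathcal G_i$ and $\mathcal E$ of Appendix B. The martingale approximation below follows [16].

**Lemma C.1.** Under the hypotheses of Lemma VI.3, there is a function $v$, positive almost everywhere on $[0,1)$, with the following property. Let $f_1,\dots,f_N$ be real continuous functions, compactly supported in $(0,\infty)$, whose Gram matrix is at least half the identity. For $\Delta>0$ put

$$p_n=\sup_{c\in\mathbb C^N}\Pr\Big\{\max_a\Big|n^{-1/2}\sum_iZ^{(i)}e(\omega i)f_a(i/n)-c_a\Big|\le\Delta\ \Big|\ \mathcal G_0\Big\}.$$

Then $\big(p_n-(2\Delta^2/v(\omega))^N\big)^+\to0$ as $n\to\infty$, in the measure $d\omega\times\Pr$.

*Proof.* Let $\Pi_j=\mathbb E(\cdot|\mathcal G_j)-\mathbb E(\cdot|\mathcal G_{j-1})$. By stationarity and orthogonality,

$$\sum_{r\ge0}\|\Pi_0Z^{(r)}\|_2^2=\sum_{r\ge0}\|\Pi_{-r}Z^{(0)}\|_2^2<\infty.$$

So $\xi_j(\omega)=\sum_{r\ge0}e(\omega r)\Pi_jZ^{(j+r)}$ converges in $L^2(d\omega\times\Pr)$. For almost every $\omega$, it is a stationary square-integrable martingale difference sequence. Set $v(\omega)=\mathbb E|\xi_0(\omega)|^2$.

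The function $\omega\mapsto\mathbb E[\xi_0(\omega)\Pi_0Z^{(0)}]$ lies in the Hardy space $H^2$. Its constant coefficient is $\|\Pi_0Z^{(0)}\|_2^2$, which is positive because $H(Z^{(0)}|\mathcal G_{-1})>0$. A nonzero $H^2$ function vanishes only on a null set. Thus $v>0$ almost everywhere.

Define vectors $A_n,B_n\in\mathbb C^N$ by

$$A_{n,a}=n^{-1/2}\sum_{i\ge1}f_a(i/n)e(\omega i)\big(Z^{(i)}-\mathbb E(Z^{(i)}|\mathcal G_0)\big),\qquad B_{n,a}=n^{-1/2}\sum_{j\ge1}f_a(j/n)e(\omega j)\xi_j.$$

Expand the centered symbol as $\sum_{j=1}^i\Pi_jZ^{(i)}$. Orthogonality in $L^2(d\omega\times\Pr)$ and dominated convergence give

$$\|A_{n,a}-B_{n,a}\|^2=\sum_{r\ge0}\|\Pi_0Z^{(r)}\|_2^2\ \frac1n\sum_{j\ge1}\Big|f_a\Big(\frac{j+r}n\Big)-f_a\Big(\frac jn\Big)\Big|^2\to0.\tag{20}$$

Fix $\omega$ outside a null set, with $2\omega\notin\mathcal E$. A real linear functional of $B_n$ has the form $n^{-1/2}\sum_j\operatorname{Re}\big(\varphi(j/n)e(\omega j)\xi_j\big)$, where $\varphi$ is a complex combination of the $f_a$. The sum of its conditional variances is

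$$\frac1{2n}\sum_j\Big[|\varphi(j/n)|^2\,\mathbb E(|\xi_j|^2|\mathcal G_{j-1})+\operatorname{Re}\big(\varphi(j/n)^2e(2\omega j)\,\mathbb E(\xi_j^2|\mathcal G_{j-1})\big)\Big].$$

By the mean ergodic theorem, this tends in $L^1$ to $\frac12v(\omega)\int|\varphi|^2$. The second term vanishes in the limit because $2\omega\notin\mathcal E$. Stationarity and square integrability give Lindeberg's condition.

The martingale central limit theorem [21, Corollary 3.1] now shows that $B_n$ converges in law to a circular complex Gaussian vector. Its covariance is $v(\omega)$ times the Gram matrix, so its density is at most $(2/(\pi v(\omega)))^N$.

The same argument applies after conditioning on any events in $\mathcal G_0$, varying with $n$, whose probabilities stay bounded away from zero. Such conditioning preserves the martingale property, the conditional variances and both limit conditions. Hence, for each bounded Lipschitz function $\Psi$, the conditional expectation $\mathbb E(\Psi(B_n)|\mathcal G_0)$ converges in probability to the Gaussian expectation. By (20), the same holds for $A_n$ in the measure $d\omega\times\Pr$.

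Use a countable convergence-determining family of functions $\Psi$. Every subsequence then has a further subsequence along which the conditional law of $A_n$ converges weakly to the Gaussian law, almost everywhere. The centering in $A_n$ is $\mathcal G_0$-measurable and is absorbed by the supremum over $c$. A product of $N$ discs of radius $\Delta$ has volume $(\pi\Delta^2)^N$. Tightness and the portmanteau theorem therefore give $\limsup p_n\le(2\Delta^2/v(\omega))^N$ along the further subsequence, which proves the lemma. ∎
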